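\documentclass{article}
\usepackage{a4}
\usepackage{amsthm,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\Ex{\mathsf{E}}
\def\var{\mathsf{var}}
\def\cov{\mathsf{cov}}
\def\corr{\mathsf{corr}}
\def\Rb{\mathbf{R}}
\def\xb{\mathbf{x}}
\def\yb{\mathbf{y}}
\def\Sph{\mathcal{S}}
\def\SN{\mathcal{N}}
\def\SC{\mathcal{C}}
\def\dd{\mathrm{d}}
\def\e{\mathrm{e}}
\def\Ind{\mathbf{1}}
\newcommand{\fin}{\mbox{}~\hfill$\triangleleft$}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Criterion-free ranking of random quantisers\\ for spherically symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension $d$, $n$ independent points uniform on a sphere of suitable radius quantise a spherically symmetric distribution very well on average. Individual realisations are not equally good, and we ask whether the best of several depends on the criterion used to compare them. We prove that it does not when $n$ and $d$ tend to infinity, whatever their relative growth. The fluctuations of the distance c.d.f.\ on the sphere reduce to a deterministic profile multiplied by one asymptotically normal variable, the total pairwise overlap of $n$ caps of measure $1/n$. Consequently, with probability tending to one, the distance c.d.f.'s of two independent quantisers can cross only in their extreme tails. The same variable governs the distortions of bounded order, simultaneously for all spherically symmetric distributions and all radii. We obtain explicit equivalents of the variances. The ranking can be read from the barycentre of the quantiser when $\log n=o(\sqrt d)$, and it is always asymptotically independent of the separation distance.
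\end{abstract}

{\bf keywords:} random quantiser, distortion, distance c.d.f., high dimension, degenerate $U$-statistic, central limit theorem

\section{Introduction}\label{S:intro}

Let $\mu$ be a spherically symmetric probability measure on $\RR^d$ and let $\Rb_n=\{aZ_1,\ldots,aZ_n\}$, where $a>0$ and the $Z_i$ are i.i.d.\ uniform on the unit sphere. The quality of $\Rb_n$ is measured through the distance $d(U,\Rb_n)=\min_i\|U-aZ_i\|$ from a point $U$ distributed with $\mu$. One may use the $(\mu,s)$-distortion $E_{\mu,s}^s(\Rb_n)=\Ex_\mu\{d^s(U,\Rb_n)\}$, the distance c.d.f.\ $F(u;\Rb_n,\mu)=\mu\{d(U,\Rb_n)\le u\}$, or a quantile of this c.d.f. Pronzato and Zhigljavsky \cite{PZ1} computed the expected distortion and the mean c.d.f. They found that the best radius has the same high-dimensional limit for all $s$ and all quantiles in their extreme-value approximation, and observed by simulation that the distortion varies very little between realisations \cite[Sect.~4.3]{PZ1}.

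A user works with one realisation, and may draw several in order to keep the best. Does the best one depend on the criterion? On the circle it does: the distance c.d.f.\ is then a functional of the spacings, and its fluctuations form a Gaussian process of infinite rank; see \cite{Pyke}.

We show that this dependence disappears as soon as $n$ and $d$ are both large, with no condition linking them. Centre a cap of measure $1/n$ at each $Z_i$ and add up the measures of the pairwise intersections. Let $v$ be the variance of this sum and $W$ its standardised version. Then $W$ is asymptotically normal and $v$ has an explicit equivalent; see Proposition~\ref{P:overlap}. For $\mu$ uniform on the unit sphere,
\[
F(u;\Rb_n,\mu)-\Ex\{F(u;\Rb_n,\mu)\}=-\sqrt v\,\left[m^\theta\e^{-m}\,W+o_P(1)\right],
\]
uniformly in the bulk of the distribution; see Proposition~\ref{P:cdf}. Here $m$ is the mean number of points of $\Rb_n$ within distance $u$ of $U$, and $\theta$ goes from $2$ for a sub-exponential growth of $n$ to $3/2$ for a super-exponential one. Every standardised distortion also equals $W+o_P(1)$, uniformly in $\mu$, $a$ and bounded $s$; see Proposition~\ref{P:distortion}. All these criteria therefore rank independent quantisers in the same order (Corollary~\ref{C:ranking}). The maximin criterion does not: its ranking is asymptotically independent of theirs (Proposition~\ref{P:separation}).

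Earlier results on fluctuations mostly concern fixed $d$. In that setting, the variance of the distortion of $\Rb_n$ is shown to vanish in \cite[Th.~4.1]{PZ2}, and laws of large numbers and central limit theorems for quantisers sampled from a density are given in \cite{Cohort,Yukich}. For $s=2$ the distortion is an affine function of the mean width of the convex hull of the $Z_i$, whose asymptotic normality is proved in \cite{TurchiWespi}. The closest work is by Hoehner and Th\"ale \cite{HT}. They prove a central limit theorem, with a rate, for the single value $m=1$ of the c.d.f., when $d$ is fixed or grows at most logarithmically with $n$. We give no rate, but we remove the growth condition, determine the variance, and treat all $m$ and all distortions jointly. The constant $4/(3\sqrt3)$ that appears in our super-exponential regime was found by Alishahi and Sharifitabar \cite{AS} for the variance of the volume of a Poisson--Voronoi cell.

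\medskip
Section~\ref{S:exact} expresses all criteria through the fraction of the sphere left uncovered by $n$ caps and bounds its variance for fixed $n$ and $d$. Section~\ref{S:kernel} contains the main estimate: in high dimension, a small change in the size of two caps multiplies the covariance of their indicators by a factor that is essentially independent of their positions. The limit theorems are derived in Section~\ref{S:fluct} and applied to the comparison of quantisers in Section~\ref{S:comparison}. Section~\ref{S:conclusion} concludes.

\medskip
Throughout, $d\ge5$, $n\ge4$, $\PP_1$ is the uniform probability measure on the unit sphere $\Sph_{d-1}(1)$, and $\|\cdot\|$ is the Euclidean norm. For a random variable $Y$ we write $\|Y\|_2=(\Ex\{Y^2\})^{1/2}$. The symbol $\sim$ means that the ratio tends to one, and $C$ denotes constants that depend on neither $n$ nor $d$.

\section{Distance c.d.f., distortion and overlap of caps}\label{S:exact}

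\subsection{Definitions and reduction to the uncovered fraction}

For a unit vector $\xb$, the variable $\xb^\top Z_1$ has the density
\[
f(t)=c_d\,(1-t^2)^{(d-3)/2},\quad -1<t<1,\qquad c_d\sim\sqrt{d/(2\pi)}\ \mbox{ as } d\to\infty .
\]
The cap $\{\yb\in\Sph_{d-1}(1):\xb^\top\yb>t\}$ has measure $p(t)=\int_t^1f$, and we set $q(t)=1-p(t)$.

\begin{definition}
The \emph{uncovered fraction} at level $t$ is $V(t)=\PP_1\{\xb:\max_i\xb^\top Z_i\le t\}$. For a fixed $s_0\ge1$, $\SC$ is the set of triples $(\mu,a,s)$ such that $a>0$, $0<s\le s_0$, and $\mu$ is a spherically symmetric probability measure on $\RR^d$ with finite $s$-th moment that is not concentrated at the origin.
\end{definition}

The function $V$ is continuous and $\Ex\{V(t)\}=q^n(t)$. Since $\|r\xb-aZ_i\|^2=(r-a)^2+2ar(1-\xb^\top Z_i)$, we have
\begin{equation}\label{F-V}
F(u;\Rb_n,\PP_1)=1-V(t)\quad\mbox{for } u^2=1+a^2-2at ,
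\end{equation}
and, by Fubini's theorem, for $(\mu,a,s)\in\SC$,
\begin{align}
E_{\mu,s}^s(\Rb_n)&=\Ex_\mu\{|\,\|U\|-a|^s\}+\int_{-1}^1w(t)\,V(t)\,\dd t, \label{E-V}\\
w(t)&=s\,a\,\Ex_\mu\left\{\|U\|\left[(\|U\|-a)^2+2a\|U\|(1-t)\right]^{s/2-1}\right\}>0 . \label{w}
\end{align}

As $f$ is log-concave, $f/p$ is non-decreasing. We also need the Mills-ratio bounds
\begin{equation}\label{mills}
\frac{(d-1)t}{1-t^2}\le\frac{f(t)}{p(t)}\le\frac{(d-1)t}{1-t^2}+\frac1t,\qquad 0<t<1 .
\end{equation}
They follow by integrating over $(t,1)$ the derivative of $(1-t^2)f(t)/[(d-1)t]$, which equals $-f(t)\{1+(1-t^2)/[(d-1)t^2]\}$.

\subsection{Intersection of two caps}

Let $\xb$ and $\yb$ be unit vectors at angle $\alpha$, and define
\[
h_{t,t'}(\alpha)=\Pr\{\xb^\top Z_1\le t,\ \yb^\top Z_1\le t'\}-q(t)\,q(t'),\qquad h_t=h_{t,t}.
\]
Then $h_{-t}=h_t$ and $h_t=A_t-p^2(t)$, where $A_t(\alpha)$ is the measure of the intersection of the two caps of level $t$ centred at $\xb$ and $\yb$. The following classical formula is the spherical counterpart of Plackett's identity \cite{Plackett}.

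\begin{lemma}\label{L:caps}
For $0\le t<1$,
\[
A_t(\alpha)=\int_\alpha^\pi k_t(\omega)\,\dd\omega,\qquad
k_t(\alpha)=\frac1{2\pi}\left(1-\frac{t^2}{\cos^2(\alpha/2)}\right)_+^{(d-2)/2}.
\]
\end{lemma}

\begin{proof}
Project $Z_1$ on a plane containing $\xb$ and $\yb$, and use polar coordinates $(R,\Theta)$ in which these vectors have arguments $\pm\alpha/2$. The angle $\Theta$ is uniform on $(-\pi,\pi)$ and independent of $R$, and $\Pr\{R>r\}=(1-r^2)_+^{(d-2)/2}$. The point $Z_1$ lies in both caps if and only if $R\cos(|\Theta|+\alpha/2)>t$. Condition on $\Theta$ and put $\omega=2|\Theta|+\alpha$.
\end{proof}

Whenever we take the expectation of a function of $\alpha$, it is understood that $\alpha$ is the angle between two independent uniform points, with density $c_d\sin^{d-2}\alpha$ on $(0,\pi)$. Thus $\Ex\{h_{t,t'}\}=0$ and $\Ex\{A_t\}=p^2(t)$. Also, $A_t\le p(t)$ and $|h_t|\le p(t)$. The identity $\var\{g(\alpha)\}=\frac12\Ex\{[g(\alpha)-g(\alpha')]^2\}$, with $\alpha'$ an independent copy of $\alpha$, shows that for $g$ absolutely continuous and $t\ge0$,
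\begin{equation}\label{compare}
\Ex\{g\}=0\ \mbox{ and }\ |g'|\le c\,k_t\quad\Longrightarrow\quad\|g\|_2\le c\,\|h_t\|_2 .
\end{equation}

Let $\alpha_{ij}$ be the angle between $Z_i$ and $Z_j$, and $H(t)=\sum_{i<j}h_t(\alpha_{ij})$. By rotation invariance the $\alpha_{ij}$ are pairwise independent, so $\var\{H(t)\}=\binom n2\|h_t\|_2^2$.

\begin{definition}\label{D:overlap}
Let $\tau$ be defined by $p(\tau)=1/n$. The \emph{overlap} of $\Rb_n$ is $\sum_{i<j}A_\tau(\alpha_{ij})$. Its variance is $v=\binom n2\|h_\tau\|_2^2$, and the \emph{standardised overlap} is $W=H(\tau)/\sqrt v$.
\end{definition}

In the notation of \cite{PZ1}, $\tau=1-2\kappa_{n,d}$. The overlap does not involve $\mu$, $a$ or $s$. Statistics of this form are used for testing uniformity on the sphere; see \cite{GNC}.

\subsection{$\var\{V(t)\}$ for fixed $n$ and $d$}

The next lemma is Hoeffding's decomposition \cite{Hoeffding}. Its linear term vanishes because every cap has the same measure.

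\begin{lemma}\label{L:hoeffding}
For all $t,t'\in(-1,1)$, with $q=q(t)$ and $q'=q(t')$,
\begin{align}
\cov\{V(t),V(t')\}&=\Ex\{(qq'+h_{t,t'})^n\}-(qq')^n, \label{cov}\\
\var\{V(t)\}&\le\tbinom n2\,q^{n-2}\,\|h_t\|_2^2, \label{var-bound}\\
\left\|V(t)-q^n-q^{n-2}H(t)\right\|_2^2&\le\tbinom n3\,\Ex\{|h_t|^3\}. \label{remainder}
\end{align}
\end{lemma}

\begin{proof}
Identity \eqref{cov} follows from Fubini's theorem. Let $\chi_t(\xb,Z)=\Ind_{\{\xb^\top Z\le t\}}-q$. Then
\[
V(t)=\int\prod_{i=1}^n[q+\chi_t(\xb,Z_i)]\,\PP_1(\dd\xb)
=\sum_{I\subseteq\{1,\ldots,n\}}q^{n-|I|}\int\prod_{i\in I}\chi_t(\xb,Z_i)\,\PP_1(\dd\xb).
\]
The terms of this sum are orthogonal, since $\Ex\{\chi_t(\xb,Z_i)\}=0$. Those with $|I|=1$ are zero and those with $|I|=2$ add up to $q^{n-2}H(t)$. As $\Ex\{h_t\}=0$, the left-hand sides of \eqref{var-bound} and \eqref{remainder} are therefore the expected remainders of the Taylor expansions of $(q^2+h_t)^n$ in $h_t$ of orders one and two. Both $q^2$ and $q^2+h_t$ lie in $[0,q]$, and Lagrange's formula gives the two bounds.
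\end{proof}

To control the whole function $V$ we need the variance of its increments.

\begin{lemma}\label{L:derivative}
The function $\Sigma(t,t')=\cov\{V(t),V(t')\}$ has a continuous mixed derivative $\Sigma_{12}$. If $t>0$ and $(d-4)t^2\ge1$, and if $t_-\ge0$ is defined by $t_-^2=t^2-(1-t^2)/d$, then
\[
\Sigma_{12}(t,t)\le C\,n^2f^2(t)\left[n^2\,\|h_t\|_2^2+\|h_{t_-}\|_2^2/p^2(t)\right].
\]
\end{lemma}

\begin{proof}
The joint density of $(\xb^\top Z_1,\yb^\top Z_1)$ is continuous and bounded by the integrable function $d/\sin\alpha$, and the first derivatives of $h_{t,t'}$ in $t$ and $t'$ are bounded by $c_d$. This justifies the differentiations under the expectation below. On the diagonal,
\[
\partial_th_{t,t'}=\partial_{t'}h_{t,t'}=\dot h/2,\qquad \partial_t\partial_{t'}h_{t,t'}=f_2-f^2(t),
\]
where $\dot h=\partial h_t/\partial t$ and
\[
f_2(\alpha)=\frac{d-2}{2\pi\sin\alpha}\left(1-\frac{t^2}{\cos^2(\alpha/2)}\right)_+^{(d-4)/2}
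\]
is the joint density at $(t,t)$. Both $\dot h$ and $f_2-f^2(t)$ have mean zero.

By \eqref{cov}, $\Sigma(t,t')=\Ex\{G(qq',h_{t,t'})\}$ with $G(y,h)=(y+h)^n-y^n-ny^{n-1}h$. For $y$ and $y+h$ in $[0,1]$, its partial derivatives satisfy $|G_y|\le n^3h^2$, $|G_{yy}|\le n^4h^2$, $|G_{yh}|\le n^3|h|$ and $0\le G_{hh}\le n^2$. The chain rule gives
\begin{equation}\label{chain}
\Sigma_{12}(t,t)\le C\,n^2\left[n^2f^2(t)\,\|h_t\|_2^2+\|\dot h\|_2^2\right]+\cov\{G_h(q^2,h_t),f_2\}.
\end{equation}

Consider the last term. Since $-\cot\alpha\le\frac12\tan(\alpha/2)$, wherever $f_2>0$ we have
\[
(\log f_2)'\le\tfrac12\tan(\alpha/2)\,[1-(d-4)t^2]\le0 .
\]
So $f_2$ is non-increasing in $\alpha$. So is $n^2h_t-G_h(q^2,h_t)$, by Lemma~\ref{L:caps} and $G_{hh}\le n^2$. Two non-increasing functions have non-negative covariance, hence the last term in \eqref{chain} is at most $n^2\cov\{h_t,f_2\}$. Next,
\[
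\Ex\{h_t\,h_{t'}\}=\Ex\{h_{t,t'}^2\},
\]
because both sides equal the mean of $\chi_t(\xb,Z_1)\chi_t(\xb,Z_2)\chi_{t'}(\yb,Z_1)\chi_{t'}(\yb,Z_2)$ over independent uniform $\xb,\yb,Z_1,Z_2$. The mixed derivative of this identity on the diagonal reads $\|\dot h\|_2^2=\frac12\|\dot h\|_2^2+2\cov\{h_t,f_2\}$. Thus $\cov\{h_t,f_2\}=\|\dot h\|_2^2/4$.

Finally, $k_t(\alpha)$ is a convex, non-increasing and non-negative function of $t^2$, so $|\partial k_t/\partial t|\le 2dt\,k_{t_-}/(1-t^2)$. From \eqref{compare} and \eqref{mills}, $\|\dot h\|_2\le4\,[f(t)/p(t)]\,\|h_{t_-}\|_2$.
\end{proof}

\section{The kernel $h_t$ when $d$ is large}\label{S:kernel}

For $0\le t<1$, define $\varrho=\varrho(t)\in[0,1)$ and $\theta=\theta(t)\in(3/2,2]$ by
\begin{equation}\label{rho}
\varrho\,(1+\varrho)=2t^2,\qquad\theta=\frac{2+\varrho}{1+\varrho},
\end{equation}
and note that $1-t^2=(1-\varrho)(2+\varrho)/2$. The proof below shows that $\|h_t\|_2$ is carried by the pairs of points whose inner product is close to $\varrho$. No assumption is made on the way $t$ varies with $d$, which is what allows $n$ to be arbitrary later on.

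\begin{proposition}\label{P:kernel}
Let $d\to\infty$, let $t=t(d)\in[0,1)$ be arbitrary, and write $p=p(t)$.

\noindent(i) With the last fraction read as $1/4$ when $\varrho=0$,
\[
\|h_t\|_2^2\sim\frac{(1-\varrho)^{d-2}\,(1-\varrho^2)^{(d+1)/2}}{\pi^2\,d\,\sqrt{1+2\varrho}}\;\frac{1-\e^{-d\varrho^2/4}}{d\varrho^2}.
\]

\noindent(ii) If $t'=t'(d)\in[0,1)$ and $\phi=f(t')/f(t)$ stays in a compact subset of $(0,\infty)$, then
\[
\|h_{t'}-\phi^\theta\,h_t\|_2=o(\|h_t\|_2).
\]

\noindent(iii) $\Ex\{|h_t|^3\}=o(p\,\|h_t\|_2^2)$. If $p\to0$, then also $p^2\,\Ex\{h_t^4\}=o(\|h_t\|_2^4)$.

\noindent(iv) If $d\varrho^2/4\to\beta\in[0,\infty]$, then $\corr\{h_t(\alpha),\cos\alpha\}\to\sqrt{\beta/(\e^\beta-1)}$, read as $1$ for $\beta=0$ and $0$ for $\beta=\infty$.
\end{proposition}

\begin{proof}
Put $D=d-2$, $\alpha_0=\arccos\varrho\in(0,\pi/2]$, and
\[
\eta=\frac{\sin\alpha_0}{\sqrt D},\qquad b=\varrho\sqrt D,\qquad \ell=\eta\,k_t(\alpha_0)=\frac{\eta\,(1-\varrho)^{D/2}}{2\pi}.
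\]
By passing to subsequences, we may assume that $\varrho$, $\phi$ and $b$ converge, the last one possibly to infinity. In (ii) we may assume $t'\ge t$: indeed $t'^2-t^2\to0$, so $\theta(t')-\theta(t)\to0$ and the roles of $t$ and $t'$ can be exchanged.

Write $\alpha=\alpha_0+\eta x$ and
\[
K(x)=k_t(\alpha)/k_t(\alpha_0),\qquad S(x)=(\sin\alpha/\sin\alpha_0)^D,
\]
both functions being zero when $\alpha\notin(0,\pi)$. They are log-concave, because $1-t^2/\cos^2(\alpha/2)$ and $\sin\alpha$ are concave. The random variable $x$ has the density $c_d\,\eta\,\sin^D\!\alpha_0\,S(x)$, where
\begin{equation}\label{normalisation}
c_d\,\eta\,\sin^D\!\alpha_0\sim(1-\varrho^2)^{(d-1)/2}/\sqrt{2\pi}.
\end{equation}

\smallskip\noindent\emph{Local expansions.} All limits in this step are uniform for bounded $x$. We have $\sin\alpha/\sin\alpha_0\to1$, $(\log S)'(0)=b$ and $(\log S)''(x)=-\sin^2\alpha_0/\sin^2\alpha$. Therefore
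\begin{equation}\label{S}
S(x)=\exp\{bx-x^2/2+o(1)\}.
\end{equation}
Next, $K^2S=[\psi(\alpha)/\psi(\alpha_0)]_+^D$ with $\psi(\alpha)=\sin\alpha-2t^2\tan(\alpha/2)$. From \eqref{rho},
\[
\psi(\alpha_0)=(1-\varrho)\sin\alpha_0\ge\tfrac12\sin^3\alpha_0,\qquad\psi'(\alpha_0)=0,\qquad
\psi''(\alpha_0)=-\frac{1+2\varrho}{1+\varrho}\,\sin\alpha_0,
\]
and $|\psi'''|\le C$ on $[0,2\pi/3]$. So $\psi(\alpha)/\psi(\alpha_0)=1-(1+2\varrho)x^2/(2D)+O(D^{-3/2})$, which gives
\begin{equation}\label{K}
K^2(x)\,S(x)=\e^{-(1+2\varrho)x^2/2+o(1)},\qquad K(x)=\e^{-bx/2-\varrho x^2/2+o(1)} .
\end{equation}
Moreover $(\log K)'(0)=-b/2$ exactly, so $K(x)\le\e^{-bx/2}$ for all $x$.

Wherever $k_t>0$,
\begin{equation}\label{ratio}
\frac{k_{t'}(\alpha)}{k_t(\alpha)}=\left(1-\frac{t'^2-t^2}{\cos^2(\alpha/2)-t^2}\right)_+^{D/2}\le1 .
\end{equation}
Here $t'^2-t^2=(1-t^2)(1-\phi^{2/(d-3)})$. The denominator equals $\frac12\sin^2\alpha_0=(1-t^2)/\theta$ at $x=0$ and changes by $O(\eta\sin\alpha_0)=o(\sin^2\alpha_0)$ for bounded $x$. Hence
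\begin{equation}\label{ratio-limit}
k_{t'}(\alpha)/k_t(\alpha)=\phi^\theta+o(1).
\end{equation}

\smallskip\noindent\emph{Case 1: $b$ has a finite limit}, still denoted $b$. Then $\varrho\to0$ and $(1-\varrho^2)^{(d-1)/2}\to\e^{-b^2/2}$. By \eqref{normalisation} and \eqref{S}, the density of $x$ tends to that of $\SN(b,1)$. It is bounded by $C\e^{C|x|-x^2/4}$, since $(\log S)''\le-1/2$ for large $d$. The variable $h_t/\ell$ is the centred version of $\int_x^0K$, which is bounded in absolute value by $|x|\e^{C|x|}$ and tends to
\[
B(x)=\int_x^0\e^{-by/2}\,\dd y .
\]
Likewise, $\sqrt D\cos\alpha$ tends to $b-x$ and is bounded in absolute value by $C+|x|$. By dominated convergence, all joint moments and absolute moments of $h_t/\ell$ and $\sqrt D\cos\alpha$ tend to those of $B(b-N)-\Ex\{B(b-N)\}$ and $N$, where $N$ is standard normal. For $b>0$, $B(b-N)$ is an increasing affine function of $\e^{bN/2}$, and
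\[
\var\{B(b-N)\}=\frac4{b^2}\,\e^{-b^2/2}\,(1-\e^{-b^2/4}),\qquad
\corr\{B(b-N),N\}=\frac{b/2}{\sqrt{\e^{b^2/4}-1}} .
\]
For $b=0$ both quantities equal 1. This proves (i) and (iv). Statement (ii) follows from \eqref{ratio}, \eqref{ratio-limit} and the same domination. For (iii), we have $\Ex\{|h_t|^3\}=O(\ell\,\|h_t\|_2^2)$ and $\Ex\{h_t^4\}=O(\|h_t\|_2^4)$. Since $|h_t|\le p$ and $B$ is unbounded, $\ell/p\to0$, and (iii) follows.

\smallskip\noindent\emph{Case 2: $b\to\infty$.} We use twice the following consequence of concavity. If log-concave functions on $\RR$ or on $[0,\infty)$ converge locally uniformly to a positive function that vanishes at infinity, then they are eventually bounded by $C\e^{-|x|/C}$.

By \eqref{K}, the log-concave functions $y\mapsto K(x+2y/b)/K(x)$, $y\ge0$, tend to $\e^{-y}$. With Lemma~\ref{L:caps}, \eqref{ratio} and \eqref{ratio-limit}, this gives, uniformly for bounded $x$,
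\begin{equation}\label{A}
A_t(\alpha)=\ell\int_x^\infty K\sim\frac{2\ell}b\,K(x),\qquad\frac{A_{t'}(\alpha)}{A_t(\alpha)}=\phi^\theta+o(1).
\end{equation}
The tail integral of a log-concave function is log-concave. So the functions $[bA_t/(2\ell)]^2S$ are log-concave in $x$, and they tend to $\e^{-(1+2\varrho)x^2/2}$. Therefore
\begin{equation}\label{A2}
\|A_t\|_2^2\sim\frac{4\ell^2}{b^2}\,\frac{(1-\varrho^2)^{(d-1)/2}}{\sqrt{1+2\varrho}},\qquad
\lim_{L\to\infty}\limsup_{d\to\infty}\frac{\|A_t\Ind_{\{|x|>L\}}\|_2}{\|A_t\|_2}=0 .
\end{equation}
For fixed $L$, \eqref{S} gives $\Pr\{|x|\le L\}/\Pr\{L+1\le x\le L+2\}\to0$, so $\Pr\{|x|\le L\}\to0$. Let $Y$ be a function of $\alpha$ with $\Ex\{Y^4\}\le3$. By the Cauchy--Schwarz inequality,
\[
|\Ex\{A_tY\}|\le C\,\|A_t\|_2\,\Pr\{|x|\le L\}^{1/4}+C\,\|A_t\Ind_{\{|x|>L\}}\|_2,
\]
and thus $\Ex\{A_tY\}=o(\|A_t\|_2)$. The choice $Y=1$ gives $p^2=o(\|A_t\|_2)$, hence $\|h_t\|_2\sim\|A_t\|_2$, and \eqref{A2} yields (i). The choice $Y=\sqrt d\cos\alpha$ gives (iv).

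Since $0\le A_{t'}\le A_t$, \eqref{A} and \eqref{A2} imply $\|A_{t'}-\phi^\theta A_t\|_2=o(\|A_t\|_2)$, and centring gives (ii). Next, $A_t/p\le1$ everywhere, while for bounded $x$, $A_t(\alpha)/p\le A_t(\alpha)/A_t(\alpha-\eta)\to0$ by \eqref{K} and \eqref{A}. With \eqref{A2}, we get $\Ex\{|h_t|^3\}\le2\,\Ex\{A_t^3\}=o(p\,\|A_t\|_2^2)$. Finally, $p^2\,\Ex\{h_t^4\}\le p^4\|h_t\|_2^2=o(\|h_t\|_2^4)$.
\end{proof}

\begin{corollary}\label{C:global}
For $d$ large enough and all $t,t'\in(-1,1)$, with $\phi=f(t')/f(t)$,
\[
\|h_{t'}\|_2\le\e^3\max\{\phi,\phi^3\}\,\|h_t\|_2 .
\]
\end{corollary}

\begin{proof}
As $f$ and $h_t$ are even in $t$, assume $t,t'\ge0$. If $\phi\le1$, the ratio \eqref{ratio} is at most $[(1-t'^2)/(1-t^2)]^{D/2}\le\phi$, and \eqref{compare} applies. Proposition~\ref{P:kernel}-(ii) holds along every sequence, hence uniformly. For large $d$ it gives $\|h_{t'}\|_2\le\e^3\|h_t\|_2$ whenever $1\le\phi\le\e$. For $\phi>\e$, go from $t$ to $t'$ in $\lceil\log\phi\rceil$ such steps.
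\end{proof}

\section{Asymptotic fluctuations}\label{S:fluct}

From now on, all limits are taken along an arbitrary sequence of pairs $(n,d)$ with $\min\{n,d\}\to\infty$, and $\varrho$ and $\theta$ are given by \eqref{rho} with $t=\tau$.

For $0<m<n$, define $t_m$ by $p(t_m)=m/n$, so that $t_1=\tau$, and put $\phi_m=f(t_m)/f(\tau)$. As $f$ decreases on $[\tau,1)$ and $f/p$ is non-decreasing,
\begin{equation}\label{phi-bound}
\phi_m\le\max\{1,m\},\qquad 0<m<n .
\end{equation}
Let $m$ stay in a compact subset of $(0,\infty)$. Since $\sqrt d\,\xb^\top Z_1$ is asymptotically normal and $p(t_m)\to0$, we have $\sqrt d\,t_m\to\infty$, and the two bounds in \eqref{mills} are equivalent at $t_m$. Integrating the lower bound between $\tau$ and $t_m$ shows that $\log[(1-t_m^2)/(1-\tau^2)]=O(1/d)$, and consequently $t_m\sim\tau$. Therefore
\begin{equation}\label{tau}
\phi_m\sim m,\qquad n\,f(\tau)\sim\frac{d\,\tau}{1-\tau^2},\qquad\frac1n\sim\frac{(1-\tau^2)^{(d-1)/2}}{\tau\sqrt{2\pi d}} .
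\end{equation}

\subsection{Variance and asymptotic normality of the overlap}

\begin{proposition}\label{P:overlap}
The standardised overlap $W$ converges in distribution to $\SN(0,1)$, and
\begin{equation}\label{v}
v\sim\frac{(1+\varrho)^{5/2}\,(1-\e^{-d\varrho^2/4})}{2\,n\,\sqrt{\pi\,d\,\varrho\,(1+2\varrho)}}\,\left[\frac{8\,(1+\varrho)}{(2+\varrho)^3}\right]^{(d-1)/2}.
\end{equation}
\end{proposition}

\begin{proof}
Write $h=h_\tau$. We have $v\sim n^3\|h\|_2^2/(2n)$. Substitute Proposition~\ref{P:kernel}-(i) for $\|h\|_2^2$ and \eqref{tau} for $n^3$, with $\tau^2=\varrho(1+\varrho)/2$ and $1-\tau^2=(1-\varrho)(2+\varrho)/2$. The powers of $1-\varrho$ cancel and we obtain \eqref{v}.

For normality we use de Jong's theorem \cite{deJong}. It concerns sums $\sum_{i<j}g_{ij}(Z_i,Z_j)$ with unit variance, whose terms have conditional mean zero given either argument. Such a sum is asymptotically standard normal if its fourth moment tends to 3 and the total variance of the terms containing any given index tends to zero uniformly. For $W$, that total variance is $2/n$.

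In the expansion of $\Ex\{H^4(\tau)\}$, a product has mean zero if some index appears only once. The remaining products are of four kinds. There are $\binom n2$ fourth powers. There are $3\binom n2[\binom n2-1]$ products of two squares, each with mean $\|h\|_2^4$. There are $O(n^3)$ triangles with one side repeated, and $O(n^4)$ cycles of length four.

Let $h*h=\Ex\{h(\alpha_{13})h(\alpha_{23})\,|\,Z_1,Z_2\}$. By the Funk--Hecke formula, the integral operator with kernel $h$ acts as a scalar $\lambda_j$ on the spherical harmonics of degree $j$. Here $\lambda_0=0$, and for $j\ge1$ these harmonics form a space of dimension $N_j\ge d$. A cycle thus has mean
\[
\|h*h\|_2^2=\sum_{j\ge1}N_j\lambda_j^4\le\frac1d\Big(\sum_{j\ge1}N_j\lambda_j^2\Big)^2=\frac{\|h\|_2^4}d,
\]
and a triangle has mean $\Ex\{h^2\,(h*h)\}$, which is at most $(\Ex\{h^4\}/d)^{1/2}\|h\|_2^2$ in absolute value. By Proposition~\ref{P:kernel}-(iii),
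\begin{equation}\label{kurtosis}
\Delta=\Ex\{h^4\}/(n^2\|h\|_2^4)\to0 .
\end{equation}
Hence $|\Ex\{W^4\}-3|\le C\,(\Delta+n^{-2}+\sqrt{\Delta/d}+1/d)\to0$.
\end{proof}

Formula \eqref{v} covers the three growth regimes of \cite{PZ1}. The sub-exponential regime splits in two at $\log n\asymp\sqrt d$.

\begin{corollary}\label{C:regimes}
(i) If $n^{1/d}\to\infty$, then $\theta\to3/2$ and $(nv)^{1/d}\to4/(3\sqrt3)$.

\noindent(ii) If $n^{1/d}\to\lambda\in(1,\infty)$, then
\[
\varrho\to\varrho_\lambda=\tfrac12\left(\sqrt{9-8/\lambda^2}-1\right),\qquad
(nv)^{1/d}\to\left[8(1+\varrho_\lambda)/(2+\varrho_\lambda)^3\right]^{1/2}<1 .
\]

\noindent(iii) If $\log n=o(d)$, then $d\varrho\sim4\log n$ and $\theta\to2$. In this regime, $v=n^{-2+o(1)}$ if $\log n\ge\sqrt d$, and
\[
v\sim\frac{\exp\{4(\log n)^2/d\}-1}{2n^2}\quad\mbox{if }\log n=O(\sqrt d).
\]
\end{corollary}

\begin{proof}
By \eqref{tau}, $1-\tau^2$ tends to $0$, $\lambda^{-2}$ and $1$ in the three cases, and (i) and (ii) follow from \eqref{v}. In case (iii), \eqref{tau} gives $\log n\sim d\tau^2/2\sim d\varrho/4$. Also,
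\[
\log\frac{8(1+\varrho)}{(2+\varrho)^3}=\log(1-\tau^2)+\frac{\varrho^2}2+O(\varrho^3).
\]
So \eqref{tau} and \eqref{v} yield $2n^2v\sim(\e^{d\varrho^2/4}-1)\,\e^{O(d\varrho^3)}$, which implies both statements.
\end{proof}

For $n=2^d$, the size of a full factorial design, $\varrho\to(\sqrt7-1)/2$ and $(nv)^{1/d}$ tends to approximately $0.805$. The variance is thus exponentially smaller than the order $1/n$ that holds in fixed dimension.

\subsection{The distance c.d.f.\ when $\mu$ is uniform on $\Sph_{d-1}(1)$}

In view of \eqref{F-V}, the fluctuations of the distance c.d.f.\ are those of $-V$, for every radius $a$. Define
\[
X(m)=\frac{V(t_m)-(1-m/n)^n}{\sqrt v},\qquad 0<m<n .
\]

\begin{proposition}\label{P:cdf}
For every fixed $m>0$, $\|X(m)-m^\theta\e^{-m}W\|_2\to0$. For every compact interval $J\subset(0,\infty)$,
\[
\sup_{m\in J}\left|X(m)-m^\theta\,\e^{-m}\,W\right|\to0\quad\mbox{in probability.}
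\]
\end{proposition}

\begin{proof}
Fix $m$. By Proposition~\ref{P:kernel}-(ii) and \eqref{tau},
\[
\|H(t_m)-m^\theta H(\tau)\|_2^2=\tbinom n2\,\|h_{t_m}-m^\theta h_\tau\|_2^2=o(v).
\]
By Proposition~\ref{P:kernel}-(iii), the right-hand side of \eqref{remainder} at $t=t_m$ is $o(n^2m\,\|h_{t_m}\|_2^2)=o(v)$. As $q^{n-2}(t_m)\to\e^{-m}$, the first statement follows.

For $m\in J$, Lemma~\ref{L:derivative} eventually applies at $t=t_m$, and $f(t_-)/f(t)=(1+1/d)^{(d-3)/2}\le2$. With Corollary~\ref{C:global} and \eqref{phi-bound}, it gives $\Sigma_{12}(t,t)\le C\,v\,n^2f^2(t)$, where $C$ depends on $J$. The kernel $\Sigma_{12}$ is positive semi-definite, so for $m,m'\in J$,
\[
\|X(m)-X(m')\|_2\le\frac1{\sqrt v}\left|\int_{t_m}^{t_{m'}}\Sigma_{12}^{1/2}(t,t)\,\dd t\right|
\le C\left|\int_{t_m}^{t_{m'}}nf(t)\,\dd t\right|=C\,|m-m'| .
\]
The continuous processes $Y(m)=X(m)-m^\theta\e^{-m}W$ thus satisfy $\Ex\{[Y(m)-Y(m')]^2\}\le C(m-m')^2$ and tend to zero at each point. By the Kolmogorov--Chentsov criterion \cite[Th.~12.3]{Billingsley} they are tight for the uniform norm on $J$, and therefore tend to zero in that norm.
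\end{proof}

\begin{remark}
For $m=1$, $1-V(\tau)$ is the fraction of the sphere covered by $n$ random caps of measure $1/n$. It is asymptotically normal, with variance equivalent to $\e^{-2}v$. Combined with the fixed-dimensional case in \cite{HT}, this shows that its central limit theorem as $n\to\infty$ holds uniformly in the dimension.
\fin
\end{remark}

\subsection{The distortion when $\mu$ is spherically symmetric}

No norm-concentration property is required of $\mu$, and $a$ need not be optimal. For $(\mu,a,s)\in\SC$, with $w$ given by \eqref{w}, set
\[
\sigma(\mu,a,s)=\Gamma(\theta)\,w(\tau)\,\frac{1-\tau^2}{d\,\tau}\,\sqrt v .
\]

\begin{proposition}\label{P:distortion}
There are random variables $\varepsilon_{n,d}$, with $\|\varepsilon_{n,d}\|_2\to0$, such that
\[
\left|\frac{E_{\mu,s}^s(\Rb_n)-\Ex\{E_{\mu,s}^s(\Rb_n)\}}{\sigma(\mu,a,s)}-W\right|\le\varepsilon_{n,d}
\qquad\mbox{for all }(\mu,a,s)\in\SC .
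\]
In particular, uniformly over $\SC$, the distortion is asymptotically normal and its variance is equivalent to $\sigma^2(\mu,a,s)$.
\end{proposition}

\begin{proof}
The change of variable $m=np(t)$ in \eqref{E-V} gives
\begin{equation}\label{integral}
\frac{n\,f(\tau)}{w(\tau)\sqrt v}\left[E_{\mu,s}^s(\Rb_n)-\Ex\{E_{\mu,s}^s(\Rb_n)\}\right]
=\int_0^n\frac{w(t_m)}{w(\tau)}\,\frac{X(m)}{\phi_m}\,\dd m .
\end{equation}
By \eqref{var-bound}, Corollary~\ref{C:global} and \eqref{phi-bound},
\begin{equation}\label{envelope}
\|X(m)\|_2/\phi_m\le\e^3\,(1+m)^2\,\e^{-m/4},\qquad0<m<n .
\end{equation}

Let $\xi_m\ge1$ be the larger of $(1-t_m)/(1-\tau)$ and its inverse. Between $t=\tau$ and $t=t_m$, the bracket in \eqref{w} changes by a factor in $[1/\xi_m,\xi_m]$. Since $|s/2-1|\le s_0$,
\[
|w(t_m)/w(\tau)-1|\le\xi_m^{s_0}-1\qquad\mbox{for all }(\mu,a,s)\in\SC .
\]
For large $d$ we have $(1-t)f(t)/p(t)\ge c_d$ on $[0,1)$. This follows from $f/p\ge f(0)/p(0)=2c_d$ when $t\le1/2$, and from \eqref{mills} when $t>1/2$. By integration, $\log\xi_m\le|\log m|/c_d$ for $m\le n/2$, and then $\xi_m\le2\,\xi_{n/2}\le2\,m^{1/c_d}$ for $m>n/2$. So $\xi_m\to1$ for fixed $m$, and for large $d$, $\xi_m^{s_0}\le2^{s_0}\max\{m,1/m\}^{1/2}$ for all $m$.

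Put $X(m)/\phi_m=0$ for $m\ge n$. The right-hand side of \eqref{integral} differs from $\Gamma(\theta)\,W$ by at most
\[
\int_0^n(\xi_m^{s_0}-1)\,\frac{|X(m)|}{\phi_m}\,\dd m+\int_0^\infty\left|\frac{X(m)}{\phi_m}-m^{\theta-1}\e^{-m}\,W\right|\dd m .
\]
This random variable does not depend on $(\mu,a,s)$. Its $L_2$-norm tends to zero by Minkowski's inequality, Proposition~\ref{P:cdf} and dominated convergence, using \eqref{tau} and \eqref{envelope}. It remains to replace $nf(\tau)$ by its equivalent in \eqref{tau}.
\end{proof}

For example, when $\mu=\PP_1$ and $a=\tau$, the standard deviation of the distortion is equivalent to $(s/d)\,\Gamma(\theta)\,(1-\tau^2)^{s/2}\sqrt v$. When $\mu=\PP_1$, $a=1$ and $s=2$, we have $w\equiv2$ and the distortion is 2 minus the mean width of the convex hull of the $Z_i$. The proposition thus also gives the variance and the asymptotic normality of this mean width.

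\section{Comparison between independent random quantisers}\label{S:comparison}

\subsection{A common ranking}

\begin{corollary}\label{C:ranking}
Fix an integer $M\ge2$ and $\epsilon\in(0,1/2)$. Draw $M$ independent samples $(Z_1,\ldots,Z_n)$ and number them by increasing overlap. Let $\Rb_n^{(1)},\ldots,\Rb_n^{(M)}$ be the corresponding quantisers with a common radius $a$. With probability tending to one, the following hold simultaneously.

\noindent(i) $E_{\mu,s}^s(\Rb_n^{(1)})<\cdots<E_{\mu,s}^s(\Rb_n^{(M)})$ for all $(\mu,a,s)\in\SC$.

\noindent(ii) $F(u;\Rb_n^{(1)},\PP_1)>\cdots>F(u;\Rb_n^{(M)},\PP_1)$ for all $a>0$ and all $u$ at which the mean distance c.d.f.\ lies in $[\epsilon,1-\epsilon]$.

\noindent(iii) For all $a>0$ and all $\gamma\in[\epsilon,1-\epsilon]$, the $\gamma$-quantiles of these $M$ c.d.f.'s are in increasing order.
\end{corollary}

\begin{proof}
By Proposition~\ref{P:overlap}, the smallest gap between the $M$ standardised overlaps converges in distribution to a positive random variable. With probability tending to one, it exceeds any fixed multiple of the error terms in Propositions~\ref{P:cdf} and~\ref{P:distortion}. This gives (i). The mean c.d.f.\ equals $1-(1-m/n)^n$, so the range in (ii) corresponds to values of $m$ in a fixed compact interval, on which $m^\theta\e^{-m}$ is bounded below. This gives (ii). Finally, $v\le\binom n2\Ex\{A_\tau^2\}\le\binom n2p^3(\tau)\to0$. With probability tending to one, all the quantiles in (iii) therefore lie in the range of (ii) for $\epsilon/2$, and (iii) follows.
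\end{proof}

\begin{remark}
The advantage of a good realisation is progressively lost along a nested sequence of designs. Let $W'$ be the standardised overlap of the first $n'$ points, with $n'/n\to c\in(0,1]$. It is built on the kernel $h_{t_m}$ with $m=n/n'$. By Proposition~\ref{P:kernel}-(ii),
\[
\corr\{W',W\}=\left[\tbinom{n'}2/\tbinom n2\right]^{1/2}\corr\{h_{t_m},h_\tau\}\to c .
\]
By Proposition~\ref{P:distortion}, the correlation between the distortions of the two nested designs also tends to $c$.
\fin
\end{remark}

\subsection{Barycentre and separation distance}

Two simpler statistics might be used in place of the overlap. The first is the norm of the barycentre $\bar Z=(1/n)\sum_iZ_i$, that is, Rayleigh's statistic, whose high-dimensional normality is known \cite{PV}. It costs $O(nd)$ operations.

\begin{corollary}\label{C:barycentre}
If $4(\log n)^2/d\to\beta\in[0,\infty]$, then, uniformly over $\SC$,
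\[
\corr\left\{E_{\mu,s}^s(\Rb_n),\|\bar Z\|^2\right\}\to\sqrt{\beta/(\e^\beta-1)} .
\]
If $\log n=o(\sqrt d)$, Corollary~\ref{C:ranking} remains true when the samples are numbered by increasing $\|\bar Z\|$.
\end{corollary}

\begin{proof}
Since $n^2\|\bar Z\|^2=n+2\sum_{i<j}\cos\alpha_{ij}$ and the $\alpha_{ij}$ are pairwise independent, $\corr\{W,\|\bar Z\|^2\}=\corr\{h_\tau(\alpha),\cos\alpha\}$. Corollary~\ref{C:regimes}, applied along subsequences, shows that $d\varrho^2/4\to\beta$. The first statement follows from Propositions~\ref{P:kernel}-(iv) and~\ref{P:distortion}. For $\beta=0$, the standardised version of $\|\bar Z\|^2$ differs from $W$ by $o(1)$ in $L_2$, so the two numberings agree with probability tending to one.
\end{proof}

The second statistic is the separation distance $\min_{i<j}\|Z_i-Z_j\|$, which maximin designs \cite{JMY} make as large as possible. It is an increasing function of
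\[
\Lambda=\tbinom n2\,p\Big(\max_{i<j}Z_i^\top Z_j\Big).
\]
Its limit laws are given in \cite{CFJ}. Asymptotic independence between sums and maxima of pairwise statistics is known for other kernels; see, e.g., \cite{FJLX}.

\begin{proposition}\label{P:separation}
The pair $(W,\Lambda)$ converges in distribution to a pair of independent variables, respectively standard normal and standard exponential.
\end{proposition}

\begin{proof}
Fix $\lambda>0$ and $z\in\RR$. Define $t$ by $\binom n2p(t)=\lambda$, and let $N$ be the number of pairs with $Z_i^\top Z_j>t$, so that $\{\Lambda\ge\lambda\}=\{N=0\}$. The Chen--Stein equation $\lambda\,g(k+1)-k\,g(k)=\Ind_{\{k=0\}}-\e^{-\lambda}$ has a bounded solution $g$; see \cite{Chen}. With $\Omega=\{Z_1^\top Z_2>t\}$, exchangeability gives
\begin{equation}\label{stein}
\Ex\{(\Ind_{\{N=0\}}-\e^{-\lambda})\,\e^{\mathrm{i}zW}\}
=\lambda\left[\Ex\{g(N+1)\,\e^{\mathrm{i}zW}\}-\Ex\{g(N)\,\e^{\mathrm{i}zW}\,|\,\Omega\}\right].
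\end{equation}
Let $N_0$ and $W_0$ be the contributions to $N$ and $W$ of the pairs in $\{3,\ldots,n\}$. They are independent of $\Omega$.

With or without conditioning on $\Omega$, each of $Z_1$ and $Z_2$ is uniform and independent of $(Z_3,\ldots,Z_n)$. The pairs with exactly one index in $\{1,2\}$ thus contribute to $N$ with probability $O(1/n)$, and their contribution to $W$ has $L_2$-norm $O(n^{-1/2})$. Without conditioning, the pair $\{1,2\}$ is negligible too. Given $\Omega$, it contributes 1 to $N$, and its contribution to $W$ has fourth moment at most $\binom n2\Ex\{h_\tau^4\}/(\lambda v^2)$, which tends to zero by \eqref{kurtosis}.

Both expectations on the right of \eqref{stein} therefore equal $\Ex\{g(N_0+1)\e^{\mathrm{i}zW_0}\}+o(1)$. With Proposition~\ref{P:overlap}, we obtain $\Ex\{\Ind_{\{\Lambda\ge\lambda\}}\e^{\mathrm{i}zW}\}\to\e^{-\lambda}\,\e^{-z^2/2}$.
\end{proof}

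If one keeps the best separated of $M$ random quantisers, its standardised distortion is thus still asymptotically $\SN(0,1)$. If one keeps the quantiser with the least overlap, it behaves as the minimum of $M$ independent standard normal variables.

\begin{remark}
The tails must be excluded in Corollary~\ref{C:ranking}-(ii). Of two quantisers, the better separated one has the larger distance c.d.f.\ at those levels where its caps are disjoint and the caps of the other are not. By Proposition~\ref{P:separation}, with probability tending to $1/2$ it has the smaller c.d.f.\ in the bulk, and the two c.d.f.'s then cross.
\fin
\end{remark}

\section{Conclusions}\label{S:conclusion}

When $n$ and $d$ are large, one number describes how a random quantiser on a sphere departs from the average: the total pairwise overlap of the caps of measure $1/n$ centred at its points. To first order it determines the bulk of the distance c.d.f.\ on the sphere and all distortions of bounded order for all spherically symmetric measures. A realisation can therefore be selected before the target distribution, the radius and the criterion are chosen. Formula \eqref{v} gives the scale of what such a selection gains. This gain is very small, which confirms and quantifies the low variability reported in \cite{PZ1}.

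Two cases remain open. For quantisers sampled in a ball or from a normal distribution, the linear term of the Hoeffding decomposition need not vanish, and the norms of the points enter the fluctuations. The covering radius, which corresponds to $s=\infty$, depends on the largest empty cap and is not covered by our results. We do not know for which growth rates of $n$ it is asymptotically independent of the overlap.

\end{document}
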